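# Two-Clock Robust Priced Timed Games: A Sharp Decidability Threshold for Fixed Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a robust priced timed game, a controller tries to reach a target cheaply against an opponent who can also shift each of her delays by up to $\delta$. For a fixed $\delta$, Guha, Krishna, Manasa and Trivedi solved one-clock games without negative cycles, in a semantics where every proposed delay is at least $\delta$. We study games with two bounded clocks. Fix $\delta>0$, let prices be non-negative, and require proposed delays to be at least $\rho\ge\delta$. We show that the optimal cost problem is undecidable for $\rho=\delta$, whereas for every $\rho>\delta$ the optimal cost is a computable piecewise affine function. The algorithm allows cycles of cost zero, lower and upper bounds on the time spent in each location, and piecewise affine costs at the targets. With these features the problem is undecidable for $\delta=0$, so decidability is due to the perturbation. For any fixed $\rho\ge\delta>0$ we also prove undecidability with three clocks and non-negative prices, and inapproximability with two clocks and prices of both signs, even when the opponent can only perturb. All results hold for both the excess and the conservative semantics.

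## 1 Introduction

Priced timed games model the design of a real-time controller that must complete a task at least cost in a hostile environment. Their algorithmic theory depends sharply on the number of clocks. With non-negative prices, the optimal cost is computable for one clock [4] and undecidable for two [9]. If every cycle costs either nothing or at least a fixed positive amount, two clocks become decidable [12], but three do not [3].

The undecidability proofs use controllers with infinitely precise timing. Bouyer, Markey and Sankur [5] therefore studied games in which the opponent perturbs each delay of the controller by at most $\delta$. They found that these games remain undecidable when the number of clocks is unrestricted, both for a fixed $\delta$ and in the limit $\delta\to0$. Guha, Krishna, Manasa and Trivedi [7] reduced the number of clocks needed for the limit problem to five. They also solved one-clock games without negative cycles for a fixed $\delta$, by translating them into games with *dwell times*, that is, bounds on the time spent in a location. Later algorithms cover acyclic and divergent robust games, which have no cycles of cost close to zero [11], and the robust value problem for one clock [2]. In each of these classes the unperturbed problem is decidable as well. These results leave open whether perturbation can make an undecidable class of priced timed games decidable.

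We show that it can, for a fixed $\delta$ and two bounded clocks. The answer depends on the minimal delay. In [7], delays must be at least $\delta$ so that time diverges, but a perturbation of $-\delta$ cancels such a delay entirely. Our first result is that this makes two-clock games with non-negative prices undecidable. Our main result is that they become decidable as soon as the minimal delay exceeds $\delta$. The theorem covers arbitrary dwell times above that minimum and piecewise affine target costs, a class that we prove undecidable for $\delta=0$. We also show that it fails with three clocks, and with negative prices, already for automata. We do not address the limit problem.

The closest result is Vialard's theorem for two clocks [12], extended in [9]. It does not apply here, because encoding a perturbation or a dwell time takes a third clock. We follow [3, 12] in separating a bounded number of costly moves from the zero-cost part of the game, but we solve that part differently. After a reset, a two-clock valuation is a single number, so the winning valuations for a given budget form a subset of the line. We show that the perturbation bounds the number of connected components of this set, uniformly in the budget. The least fixed point that describes the set is then expressible in linear real arithmetic.

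## 2 Preliminaries

A set of real vectors is *semilinear* if it is a finite Boolean combination of linear inequalities with rational coefficients. By effective quantifier elimination [6], every first-order formula of linear real arithmetic defines a semilinear set, and a description of that set can be computed. Finite data, such as locations, are handled by case distinction.

A *guard* over a set $\mathcal C$ of clocks is a conjunction of constraints $x\bowtie c$, where $x\in\mathcal C$, $c\in\mathbb Q$ and ${\bowtie}\in\{<,\le,=,\ge,>\}$. A *cost function* is a real-valued continuous piecewise affine function of the clocks, with finitely many rational pieces.

**Definition 1 (Priced Timed Games).** A *priced timed game* (PTG) consists of:

- finite disjoint sets $L_1$, $L_2$ and $T$ of *controller*, *perturbator* and *target* locations;
- a finite set $\mathcal C$ of clocks;
- finitely many edges $(\ell,g,r,\ell')$, with $\ell\notin T$, a guard $g$ and a reset set $r\subseteq\mathcal C$;
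- for each $\ell\notin T$, a *price* $\eta(\ell)\in\mathbb Q$ and a nonempty *dwell-time interval* $D(\ell)\subseteq[0,\infty)$ with rational or infinite endpoints;
- for each $\ell\in T$, a cost function $f_\ell$.

As in [7], clocks are bounded throughout: for some $M$, every guard implies $x\le M$ for all clocks $x$. In our constructions $M$ is large and these conjuncts are implicit.

In a state $s=(\ell,\nu)$, the owner of $\ell$ chooses an edge $(\ell,g,r,\ell')$ and a delay $t\in D(\ell)$ with $\nu+t\models g$. The move costs $\eta(\ell)t$ and leads to $(\ell',(\nu+t)[r:=0])$. A play that reaches a target state $(\ell,\nu)$ ends there, and its cost is the accumulated cost plus $f_\ell(\nu)$. Infinite plays, and plays in which a player is stuck, cost $+\infty$. Strategies may depend on the whole history.

Let $\mathrm{Win}$ be the set of pairs $(s,v)$, with $v\in\mathbb R$, for which the controller has a strategy all of whose plays from $s$ cost at most $v$. The *optimal cost* is
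$$\mathrm{OptCost}(s)=\inf\{v : (s,v)\in\mathrm{Win}\}.$$
The *cost problem* asks whether $\mathrm{OptCost}(s_0)<K$, given a game, a rational $K$, and an initial state $s_0$ in which all clocks are $0$.

**Theorem 2 ([3, 9, 12]).** *Consider PTGs with non-negative prices, zero cost functions and no dwell-time restrictions. Comparing the optimal cost with a threshold is undecidable for two clocks. If every play along a cycle of the region graph costs either $0$ or at least a fixed positive constant, the problem is decidable for two clocks and undecidable for three.*

## 3 Robust Semantics

**Definition 3 (Excess Perturbation Semantics).** A *robust PTG* (RPTG) is a PTG together with a rational $\delta>0$ such that $D(\ell)\subseteq[\delta,\infty)$ for all $\ell\in L_1$. At a controller location, the controller proposes an edge $(\ell,g,r,\ell')$ and a delay $t\in D(\ell)$ with $\nu+t\models g$. The perturbator then chooses $\varepsilon\in[-\delta,\delta]$. The move costs $\eta(\ell)(t+\varepsilon)$ and leads to $(\ell',(\nu+t+\varepsilon)[r:=0])$. Moves at perturbator locations are unchanged. An RPTG with $L_2=\emptyset$ is a *robust priced timed automaton* (RPTA).

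Clock values now range over $[0,H]$, where $H=M+\delta$. The set $\mathrm{Win}$ and the function $\mathrm{OptCost}$ are defined as before.

The *conservative* semantics instead requires $\nu+t+\varepsilon\models g$ for every $\varepsilon\in[-\delta,\delta]$. Tightening all bounds in the controller's guards by $\delta$ turns a conservative game into an equivalent excess game. Relaxing them by $\delta$ does the converse. It therefore suffices to treat the excess semantics.

We can also rescale time without changing any cost. To do so, multiply $\delta$ and all time constants by a positive rational, divide the prices by it, and rescale the arguments of the cost functions.

A game has *reaction time* $\rho$ if $D(\ell)=[\rho,\infty)$ for all $\ell$. The convention stated in [7, Section 3] is $\rho=\delta$.

**Theorem 4 (Known result [7]).** *For a given $\delta>0$, the optimal cost is computable for one-clock RPTGs without negative cycles.*

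Call a non-target location *free* if its price is $0$, and *priced* otherwise. A move from a priced location is a *priced move*. A game with non-negative prices is *weakly non-Zeno with constant $n$* if every finite sequence of consecutive moves that contains $n$ priced moves costs at least $1$. Cycles through free locations are unrestricted.

If prices are non-negative and every $D(\ell)$ is contained in $[\rho,\infty)$ with $\rho>\delta$, then every move lasts at least $\rho-\delta$. Such a game is weakly non-Zeno with a computable constant.

We prove the following two theorems.

**Theorem 5.** *The cost problem is undecidable for each class below. In (a), (c) and (d), the rationals $\rho\ge\delta>0$ are fixed arbitrarily and all cost functions are zero.*

- *(a) Two-clock RPTGs with non-negative prices and reaction time $\delta$.*
- *(b) Unperturbed two-clock PTGs with all prices $0$, dwell-time intervals contained in $[1,\infty)$, and affine cost functions.*
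- *(c) Three-clock RPTAs with non-negative prices and reaction time $\rho$.*
- *(d) Two-clock RPTAs with prices of both signs and reaction time $\rho$. For these, no algorithm can distinguish optimal cost $0$ from optimal cost $-\infty$.*

**Theorem 6.** *Given an RPTG with two bounded clocks, $\delta>0$ and non-negative prices, and a constant $n$ with which it is weakly non-Zeno, one can compute $\mathrm{Win}$ as a semilinear set. Hence $\mathrm{OptCost}$ is a computable piecewise affine function, and the cost problem and the existence of an optimal strategy are decidable.*

**Corollary 7.** *Fix rationals $\rho\ge\delta>0$. For RPTGs with two bounded clocks, non-negative prices and reaction time $\rho$, the cost problem is decidable if and only if $\rho>\delta$. Moreover, the class in Theorem 5(b) becomes decidable under every rational perturbation bound in $(0,1]$.*

Section 4 proves Theorem 5(a) and Section 5 proves Theorem 6. The appendix contains the proofs of Theorem 5(b)–(d) and of two auxiliary lemmas.

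## 4 Undecidability with 2 clocks

We reduce from the halting problem for two-counter machines [10]. Both counters $c_1,c_2$ start at $0$. An instruction has one of three forms:

- increment a counter and go to $j$;
- if a counter is $0$ go to $j$, else decrement it and go to $k$;
- halt.

We assume that the first instruction is not halt.

### 4.1 Scaling game

All four reductions pass through an untimed game. Its encoding of the counters, and its way of verifying a zero test by repeated multiplication, are adapted from [9].

A position is a pair $(q,a)$ of a *mode* and a real number. The initial position is $(q_1,-1)$, where $q_1$ is the first instruction. Each mode has some *checks*, which are affine functions, and some *rules* $\kappa\to q'$. The controller wins as soon as $h(a)<0$ for a check $h$ of the current mode. Otherwise the owner of the mode selects a rule, and the position becomes $(q',\kappa a)$. The perturbator wins all other plays, including those that end in a mode without rules.

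In the table, $p=2$ for instructions on $c_1$ and $p=3$ for instructions on $c_2$. Every mode also has the check $0$.

| mode | owner | rules | further checks |
|---|---|---|---|
| increment $i$ | perturbator | $1/p\to j$ | |
| test $i$ | perturbator | $1/5\to i_0$; $\ 1/5\to i_+$ | |
| $i_0$ | controller | $1/5\to j$; $\ -1\to\mathit{Zero}_p$ | |
| $i_+$ | controller | $p/5\to k$; $\ -p\to\mathit{Pos}$ | |
| halt | | | $-1$ |
| $\mathit{Zero}_p$ | perturbator | $6/p$ or $5\to\mathit{Zero}_p$; $\ 2\to\mathit{End}$ | $1-a$ |
| $\mathit{Pos}$ | perturbator | $2$, $3$ or $5\to\mathit{Pos}$; $\ 2\to\mathit{End}$ | $1-a$ |
| $\mathit{End}$ | | | $a-2$, $\ 2-a$ |

Modes in the first five rows are *negative*: they occur only with $a<0$, and their rules have $\kappa<1$. The others are *positive*: they occur only with $a>0$, and their rules have $\kappa>1$. Checks are $1$-Lipschitz. Whenever a rule is applied,
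$$|a|\le1,\qquad|\kappa|\le5,\qquad|\kappa-1|\le4,\qquad(\kappa-1)a>0.$$

**Lemma 8.** *If the machine does not halt, the perturbator has a winning strategy. If it halts, there are $N\in\mathbb N$, $\mu\in(0,1]$ and a controller strategy with the following properties. Every play ends after at most $N$ rules with a check satisfying $h(a)\le-\mu$, and $(\kappa-1)a\ge\mu$ at every rule applied.*

*Proof.* At a test, the perturbator claims that the counter is zero (mode $i_0$) or positive (mode $i_+$). The controller accepts or challenges the claim. As long as all claims are true and accepted, $a=-2^{-c_1}3^{-c_2}5^{-e}$ for some $e\in\mathbb N$.

After a challenge, the perturbator cannot stay in $\mathit{Zero}_p$ or $\mathit{Pos}$ forever, since $a$ would exceed $1$. He therefore wins exactly when he can bring $a$ to $1$ and then move to $\mathit{End}$. In $\mathit{Zero}_p$ this is possible if and only if the counter is zero. In $\mathit{Pos}$, which is entered through a multiplication by $-p$, it is possible if and only if the counter is positive.

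So if the machine does not halt, he wins by making true claims. If it halts, the controller wins by challenging the first false claim, if there is one. Her plays form a finite tree by König's lemma, which gives $N$ and $\mu$. ∎

### 4.2 Multiplication module

Take $\delta=1$ and reaction time $1$. Prices are $0$ unless stated otherwise. In cost functions, $a$ stands for $x-y-100$.

Each mode $q$ has a controller location, also called $q$, which is entered with $y=0$ and $x=100+a$. Its edges have the guard $y=10$. For each check $h$ of the mode, one edge leads to a target with cost function $h(a)-6(a+1)$.

If the mode has rules, a further edge leads to a location that belongs to the mode's owner. From there, one edge per rule, with guard $y=20$, enters the module of that rule. The game starts at a perturbator location whose only edge has guard $y=99$, resets $y$ and enters $q_1$.

The module of a rule $\kappa\to q'$ of $q$ is given below. We write $(z_1,z_2)=(y,\,x-100)$ if $q$ is negative, and $(z_1,z_2)=(x-100,\,y)$ if $q$ is positive.

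| location | owner | price | edges |
|---|---|---|---|
| $A_1$ | perturbator | $0$ | $z_1=100$, to $A_2$ |
| $A_2$ | controller | $5\lvert\kappa-1\rvert$ | $z_2=101$, to $A_3$ |
| $A_3$ | perturbator | $0$ | $z_2=101$, to $A_4$; or, at any time, to a target of cost $-1000$ |
| $A_4$ | perturbator | $0$ | $y=200$, to $A_5$ |
| $A_5$ | controller | $1$ | $x\le307$, to $A_6$ |
| $A_6$ | perturbator | $0$ | $x\le309$, reset $y$, to $A_7$; or $x\le309$, to a target of cost $-6(\kappa a+1)-2$ |
| $A_7$ | perturbator | $0$ | $x=401$, reset $x$, to $A_8$ |
| $A_8$ | perturbator | $0$ | $y=200$, reset $y$, to $q'$ |

Location $A_3$ is a variant of the module that prevents perturbations in [7]; here it forces the perturbation $-\delta$. We call the second edge of $A_6$ an *objection*.

At a mode location, define the *balance*
$$\Phi=(\text{accumulated cost})-6(a+1).$$
Initially $\Phi=0$. Taking a check $h$ ends the play with total cost $\Phi+h(a)$.

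**Lemma 9.** *Suppose that $q$ is entered with $a\in[-1,8]$ and balance $\Phi$, and that the rule $\kappa\to q'$ is selected. If $(\kappa-1)a<0$, the controller is stuck at $A_2$. Otherwise, the play can reach $A_5$ if and only if the perturbation at $A_2$ is $-1$.*

*At $A_5$ the controller chooses a* bid *$b\in[a,6]$, and is stuck if there is none. Put $\Delta=\kappa a-b$. The perturbator chooses $u\in[0,2]$ and then does one of the following.*

1. *He objects, and the total cost is $\Phi-\Delta+u-2$.*
2. *He chooses $u'\in[0,8-b-u]$, and $q'$ is entered with*
$$a'=\kappa a-\Delta+u+u'\in[-1,8],\qquad\Phi'=\Phi+5\Delta-5u-6u'.$$

*Proof.* The guard at $A_2$ forces the proposal $1+z_1-z_2$. This is at least $1$ exactly when $(\kappa-1)a\ge0$, and it then equals $1+|a|$. Location $A_3$ is entered with $z_2=101+\varepsilon$ and imposes a delay of at least $1$. So $A_4$ is reachable only for $\varepsilon=-1$, and in that case $A_2$ has cost $5(\kappa-1)a$.

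Location $A_5$ is entered with $x=300+a$. For a proposal $t$ and a perturbation $\varepsilon$, put $b=a+t-1$ and $u=1+\varepsilon$. The legal proposals correspond to $b\in[a,6]$, and the actual delay is $b-a+u$. The cost of the module is therefore
$$5(\kappa-1)a+b-a+u=6(\kappa-1)a-\Delta+u.$$
Adding the earlier cost $\Phi+6(a+1)$ and the cost function of the objection gives item 1.

If the perturbator continues after a delay $1+u'$ at $A_6$, the clocks become $(x,y)=(301+a',0)$ with $a'=b+u+u'$. They then become $(0,100-a')$ and finally $(100+a',0)$. Substituting into the definition of the balance gives item 2. ∎

### 4.3 Complete Reduction

**Lemma 10.** *The game of Section 4.2 has negative optimal cost if and only if the machine halts.*

*Proof.* The rules selected along a play determine a play of the scaling game. We write $\hat a$ for the current number of that play. For a parameter $\gamma>0$, put $m=\Phi+\gamma$.

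*Suppose that the machine does not halt,* and let $\gamma>0$ be arbitrary. The perturbator selects rules according to his winning strategy. He perturbs by $-1$ at $A_2$ and proceeds to $A_4$. After a bid with $\Delta<m$, he takes $u=2$ and objects, for a total cost of $\Phi-\Delta>-\gamma$. After any other bid he continues with $u=u'=0$.

This maintains the invariant $|a-\hat a|<m$. It holds initially, and when he continues we have $\Delta\ge m$, so
$$|a'-\kappa\hat a|<5m+\Delta\le m+5\Delta=m'.$$
Since he is winning the scaling game, every available check has $h(\hat a)\ge0$. Taking it costs $\Phi+h(a)>\Phi-m=-\gamma$. Every play thus costs more than $-\gamma$. As $\gamma$ was arbitrary, the optimal cost is at least $0$.

*Suppose that the machine halts.* Take $N$ and $\mu$ from Lemma 8, and choose $\gamma$ with $5\cdot6^N\gamma<\mu$. At a mode location the controller acts as follows.

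- If $m\le0$, she takes the check $0$, for a total cost of $\Phi\le-\gamma$.
- Otherwise, if the scaling play has ended, she takes a check with $h(\hat a)\le-\mu$.
- Otherwise she continues, selects rules by her winning strategy, and bids so that $\Delta=m$.

We claim that after $i$ modules, if $m>0$, then
$$m\le6^i\gamma\qquad\text{and}\qquad|a-\hat a|\le6^i\gamma.$$
This holds for $i=0$. If it holds before a module, her moves in that module are legal, because
$$b-a=(\kappa-1)a-m\ge\mu-5\cdot6^N\gamma>0\qquad\text{and}\qquad b\le\kappa\hat a+5\cdot6^N\gamma\le6.$$
After the module, $m'=6m-5u-6u'\le 6m$. If $m'>0$, then $u+u'<6m/5$, so $|a'-\kappa a|\le m$. Hence $|a'-\kappa\hat a|\le6^{i+1}\gamma$, which proves the claim.

Every play therefore reaches a target after at most $N$ modules. An objection costs at most $\Phi-m=-\gamma$. The final check costs
$$m-\gamma+h(a)\le-\gamma+2\cdot6^N\gamma-\mu<-\gamma.$$
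At $A_3$ we have $\Phi\le1$ and $|a|\le2$, so the accumulated cost is at most $1+18+20\cdot4<100$. Leaving for the target there costs less than $-900$ in total. So the optimal cost is at most $-\gamma$. ∎

It remains to remove the cost functions. The next lemma is proved in Appendix A.

**Lemma 11.** *Let an RPTG have at least two clocks, reaction time $\rho$ and affine cost functions. One can compute $K>0$ and replace each target $\ell$ by a path of controller locations that ends in a target with cost function $0$, such that:*

- *the controller has exactly one legal move at each location of the path;*
- *the largest cost that the perturbator can obtain on the path, from the valuation $\nu$, is $f_\ell(\nu)+K$;*
- *if the coefficients of the clocks in $f_\ell$ sum to $0$, the prices on the path are non-negative.*

The cost functions of Section 4.2 depend only on $x-y$. Lemma 11 thus gives a game with non-negative prices and zero cost functions whose optimal cost is below $K$ exactly when the machine halts. Rescaling time yields Theorem 5(a) for every $\delta>0$.

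## 5 Decidability of Two-clock RPTG

Fix a game as in Theorem 6, with clocks $x$ and $y$. After rescaling, $\delta$, $M$, the guard constants and the finite dwell-time endpoints are integers. In particular $\delta\ge1$.

We first reduce the problem to a reachability game on the free locations. We then express that game as a least fixed point over subsets of the line, and bound the number of components of the fixed point.

### 5.1 Transformation 1: Removing the priced locations

Let $W_j$ be the set of pairs $(s,v)$ for which the controller can guarantee both a cost of at most $v$ and at most $j$ priced moves. Put $W_{-1}=\emptyset$.

**Lemma 12.** *One can compute $j$ with $\mathrm{Win}=W_j$.*

*Proof.* As in [7, Section 5.1], a perturbed move can be split into a controller delay $t-\delta$, with the guard and dwell-time interval shifted accordingly, followed by a perturbator delay in $[0,2\delta]$. A third clock, reset on every edge, enforces all dwell times. Ignoring costs, we obtain an ordinary turn-based timed game. Region equivalence is a time-abstract bisimulation of finite index [1]. So we can compute $R$ such that, whenever the controller can force a target, she can do so within $R$ moves.

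Let $f_{\min}$ and $f_{\max}$ be the extreme values of the cost functions on $[0,H]^2$. Put $B=RH\max_\ell\eta(\ell)+f_{\max}$, and let $(s,v)\in\mathrm{Win}$.

If $v\ge B$, then $(s,v)\in W_R$. If $v<B$, every play of a witnessing strategy accumulates less than $B-f_{\min}$. It therefore has fewer than $n\lceil B-f_{\min}\rceil$ priced moves. Take $j$ to be the larger of this number and $R$. ∎

Let $G$ be a set of pairs $(s,v)$ in which the location of $s$ is not free, and put $G_v=\{s:(s,v)\in G\}$. Define $\mathrm{Attr}(G)$ as the set of pairs $(s,v)$, with $s$ at a free location, for which the controller can force the play to leave the free locations and to do so by entering $G_v$.

**Proposition 13.** *If $G$ is semilinear, then so is $\mathrm{Attr}(G)$, and it can be computed from $G$.*

*Proof of Theorem 6 from Proposition 13.* Suppose that $W_{j-1}$ has been computed. Let $G$ be the part of $W_j$ at locations that are not free. At a target, $G$ is given by $f_\ell(\nu)\le v$. At a priced location, $(s,v)\in G$ if and only if the controller can force the next move to reach a state $s'$, at some cost $w$, with $(s',v-w)\in W_{j-1}$. These are first-order conditions, so $G$ is effectively semilinear.

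Moves from free locations cost nothing, so $W_j=G\cup\mathrm{Attr}(G)$. We iterate up to the index given by Lemma 12. The remaining assertions of the theorem are first-order over $\mathrm{Win}$. ∎

For the rest of the section, $G$ is a fixed semilinear set.

### 5.2 Transformation 2: From two clocks to subsets of the line

A *checkpoint* is a state at a free location in which some clock is $0$. We write it as $(\ell,d)$, where $d=x-y\in[-H,H]$. A set $S$ of checkpoints is thus a family of sets $S_\ell\subseteq[-H,H]$. The *components* of $S$ are the connected components of the sets $S_\ell$.

We call $S$ *$k$-simple* if each $S_\ell$ has at most $k$ components. Such a family is coded by $4k$ reals per location: two endpoints and two flags for each of $k$ intervals, which may be empty. The flags say whether the endpoints are included.

A *round* starts at a free location and ends with the first move that resets a clock or enters a location that is not free. The controller *wins the round for $(S,v)$* if she can force it to end, and to end in $G_v\cup S$. Let $F_v(S)$ be the set of checkpoints from which she wins the round for $(S,v)$.

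The map $F_v$ is monotone. Let $X_v$ be its least fixed point. It is the union of the stages
$$X_v^\alpha=F_v(X_v^{<\alpha}),\qquad\text{where }X_v^{<\alpha}=\bigcup_{\beta<\alpha}X_v^\beta,$$
indexed by the ordinals. The *rank* of a checkpoint in $X_v$ is the first stage that contains it.

**Lemma 14.** *We have $(s,v)\in\mathrm{Attr}(G)$ if and only if the controller wins the round from $s$ for $(X_v,v)$.*

*Proof.* From a checkpoint in $X_v$, she can end the round in $G_v$ or at a checkpoint of smaller rank. Ranks cannot decrease forever, so she forces $G_v$. This proves one direction.

Conversely, suppose that a strategy $\sigma$ witnesses $(s,v)\in\mathrm{Attr}(G)$ but that she does not win the round from $s$ for $(X_v,v)$. Then some play of $\sigma$ ends the round at a checkpoint outside $X_v=F_v(X_v)$. The same argument applies from that checkpoint. Repeating it gives an infinite play of $\sigma$ through free locations, a contradiction. ∎

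**Lemma 15.** *For each $k$, one can compute a formula of linear real arithmetic stating that the controller wins the round from $s$ for $(S,v)$. Its free variables are $s$, $v$ and the code of a $k$-simple family $S$.*

If all actual delays are bounded away from $0$, a round has a bounded number of moves, and the formula is obtained by quantifying over them. Appendix C treats the general case.

### 5.3 The effect of the perturbation

The next lemma is the only place where $\delta>0$ is used. It says that a component lying strictly inside a unit interval is useful only to checkpoints whose fractional part it touches.

**Lemma 16.** *Let $S$ be any set of checkpoints and let $(\ell,d)\in F_v(S)$. Let $S'$ consist of the components of $S$ whose closure meets $\mathbb Z\cup(d+\mathbb Z)$. Then $(\ell,d)\in F_v(S')$.*

*Proof.* Let $(x_0,y_0)$ be the valuation of the checkpoint, and measure time from the start of the round. Put
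$$A=(-x_0+\mathbb Z)\cup(-y_0+\mathbb Z).$$
Since $x_0=0$ or $y_0=0$, we have $0\in A$. Call an interval *anchored* if its closure meets $A$.

Let $\sigma$ win the round for $(S,v)$. Consider a play of $\sigma$ along edges $e_1,\dots,e_m$ that ends the round at a checkpoint $(\ell',d')$. It suffices to show that $(\ell',d')\in S'$. If $e_m$ resets both clocks, then $d'=0$ and we are done. So assume that it resets exactly one.

Let $e_k$ be the last edge chosen by the controller, and let $\tau$ be the time at which she proposed to take it. Put $I_k=[\tau-\delta,\tau+\delta]$. If she chose no edge, put $k=0$ and $I_0=\{0\}$. For $k<i\le m$, put
$$I_i=\bigl(I_{i-1}+D(\ell_i)\bigr)\cap\Gamma_i,$$
where $\ell_i$ is the source of $e_i$ and $\Gamma_i$ is the interval of times at which its guard holds. Each $I_i$ is an interval that contains the actual time of the $i$-th move.

After her last proposal, every decision belongs to the perturbator. So for each $\theta\in I_m$, some play of $\sigma$ follows the same edges and ends the round at time $\theta$.

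We show by induction that $I_m$ is anchored. The interval $I_k$ is anchored, because it either has length $2\delta\ge1$ or equals $\{0\}$. If $I_{i-1}$ is anchored, then so is $J=I_{i-1}+D(\ell_i)$, because $\inf D(\ell_i)$ is an integer. If $J\subseteq\Gamma_i$, then $I_i=J$. Otherwise $J$ meets both $\Gamma_i$ and its complement, so the closure of $I_i$ contains an endpoint of $\Gamma_i$. That endpoint lies in $A$, since the guard constants are integers.

Ending the round at time $\theta$ gives the clock difference $x_0+\theta$ if $e_m$ resets $y$, and $-(y_0+\theta)$ if it resets $x$. Either map sends $A$ into $\mathbb Z\cup(d+\mathbb Z)$. The image of $I_m$ is therefore an interval inside $S_{\ell'}$ that contains $d'$ and whose closure meets $\mathbb Z\cup(d+\mathbb Z)$. Hence $(\ell',d')\in S'$. ∎

### 5.4 Solving the game on the free locations

**Lemma 17.** *One can compute $k^*$ such that $X_v$ is $k^*$-simple for every $v\in\mathbb R$.*

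*Proof.* Apply Lemma 15 with $k=6H+2$, restrict the formula to checkpoints, and eliminate its quantifiers. Once $v$ and the code are fixed, each atom contributes at most one boundary point in the variable $d$. So we can compute $C$ such that, for every $v$ and every $k$-simple $U$, the sets $F_v(U)_\ell$ have at most $C$ boundary points in total.

Fix $v$ and write $X=X_v$. Let $Q$ be the set of pairs $(\ell,i)$ with $\ell$ free and $i\in\{-H,\dots,H-1\}$. For a nonempty open interval $J\subseteq(0,1)$ and a set $P\subseteq Q$, we say that $(J,P)$ is

- *covered* if $i+J\subseteq X_\ell$ for all $(\ell,i)\in P$;
- *settled* if, in addition, $(i+J)\cap X_\ell=\emptyset$ for all $(\ell,i)\in Q\setminus P$.

We describe how to refine a covered pair $(J,P)$. Let $U$ consist of the components of $X$ whose closure meets $\mathbb Z$, together with the component of $X_\ell$ containing $i+J$ for each $(\ell,i)\in P$. An integer lies in the closure of at most two components of $X_\ell$. So each $U_\ell$ has at most $2(2H+1)+2H=k$ components.

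Remove from $J$ the fractional parts of the boundary points of $F_v(U)$. At most $C+1$ open intervals remain; let $J'$ be one of them. Each interval $i+J'$ is either contained in $F_v(U)_\ell$ or disjoint from it. Let $P'$ be the set of pairs $(\ell,i)$ for which it is contained. Since $F_v(U)\subseteq F_v(X)=X$, the pair $(J',P\cup P')$ is covered.

*Claim. If $P'\subseteq P$, then $(J',P)$ is settled.*

Suppose not. Among the checkpoints $(\ell,i+\varphi)\in X$ with $\varphi\in J'$ and $(\ell,i)\notin P$, choose one of least rank $\alpha$. It lies in $F_v(X^{<\alpha})$. By Lemma 16 it lies in $F_v(S')$, where $S'$ consists of the components of $X^{<\alpha}$ whose closure meets $\mathbb Z\cup(\varphi+\mathbb Z)$.

Let $Y$ be such a component, at a location $\ell'$. If its closure meets $\mathbb Z$, then $Y\subseteq U_{\ell'}$. Otherwise its closure contains some $i'+\varphi$, so $Y$ meets the open interval $i'+J'$. All points of $Y$ have rank below $\alpha$, so the minimality of $\alpha$ gives $(\ell',i')\in P$. Hence $Y$ lies in the component of $X_{\ell'}$ that contains $i'+J$, and again $Y\subseteq U_{\ell'}$.

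Thus $S'\subseteq U$, and $(\ell,i+\varphi)\in F_v(U)$. This gives $(\ell,i)\in P'\subseteq P$, a contradiction. The claim follows.

Start from the covered pair $((0,1),\emptyset)$ and refine repeatedly. Every resulting pair is settled or has a strictly larger second component, so the process has depth at most $|Q|+1$. It divides $(0,1)$ into at most $\Lambda=(C+1)^{|Q|+1}$ settled open intervals and the points between them. Each $X_\ell$ is therefore a union of at most $2H\Lambda$ open intervals and $2H\Lambda+1$ points. Take $k^*=4H\Lambda+1$. ∎

*Proof of Proposition 13.* Every family $S$ with $F_v(S)\subseteq S$ contains $X_v$. By Lemma 17, $X_v$ is itself a $k^*$-simple family with this property. Lemma 14 and monotonicity now show that $(s,v)\in\mathrm{Attr}(G)$ if and only if

> for every $k^*$-simple $S$ with $F_v(S)\subseteq S$, the controller wins the round from $s$ for $(S,v)$.

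By Lemma 15, this is a computable formula of linear real arithmetic in $s$ and $v$. Quantifier elimination completes the proof. ∎

## 6 Conclusion and Future Work

For a fixed perturbation bound, two bounded clocks and non-negative prices, the cost problem is decidable exactly when the reaction time exceeds the perturbation. Theorem 5 shows that Theorem 6 fails if we drop the non-Zeno condition, remove the perturbation, add a clock, or allow negative prices.

Our algorithm uses nested quantifier eliminations, and we have no elementary bound on its running time. It decides whether an optimal strategy exists but does not produce a finite description of one. The cost problem also remains open for two-clock automata with non-negative prices and reaction time exactly $\delta$, since the reduction of Section 4 uses perturbator locations.

## Appendix

### A Cost Functions

*Proof of Lemma 11.* Let $f_\ell=\alpha_0+\sum_{i=1}^k\alpha_ix_i$, and put $c=H+\delta+\rho$. Use a path of $k+1$ controller locations, without resets, whose outgoing guards are
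$$x_1=c,\quad x_2=2c,\quad\dots,\quad x_k=kc,\quad x_1=c',$$
where $c'\ge(k+1)c$. The implicit clock bound on these edges is chosen large enough. From any $\nu\in[0,H]^k$, each guard determines a unique proposal, and this proposal is at least $\rho$.

The $i$-th move takes place at time $\theta_i=ic-\nu(x_i)+\varepsilon_i$ for $i\le k$, and the last at $\theta_{k+1}=c'-\nu(x_1)+\varepsilon_{k+1}$. If the prices are $w_1,\dots,w_{k+1}$, and $w_{k+2}=0$, the path costs
$$\sum_{i=1}^{k+1}(w_i-w_{i+1})\theta_i.$$

Set $w_1=-\sum_{i=1}^k\alpha_i$, and $w_{i+1}=w_i+\alpha_i$ for $2\le i\le k$. Choose $w_2$ so large that $w_2,\dots,w_{k+1}$ are positive. The coefficient of $\nu(x_i)$ is then $\alpha_i$ for $i\ge2$. The coefficient of $\nu(x_1)$ is $w_2-w_1-w_{k+1}=\alpha_1$.

The perturbations contribute at most $\delta\sum_i|w_i-w_{i+1}|$, and the perturbator can attain this amount. So the largest cost is $f_\ell(\nu)$ plus a constant. The constant grows with slope $w_{k+1}>0$ in $c'$, so it can be made equal to the same large $K$ for all targets. If the coefficients of the clocks sum to $0$, then $w_1=0$ and all prices are non-negative. ∎

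### B Undecidability Proofs

We prove Theorem 5(b)–(d). In these reductions the perturbator performs the multiplications and the controller verifies them.

#### B.1 Picking game

Partition $[-40,40]$ into
$$I_1=[-40,-20),\quad I_2=[-20,0),\quad I_3=[0,20),\quad I_4=[20,40],$$
and let $o_j$ be the midpoint of $I_j$.

A *menu* of a mode is a $4$-tuple of its rules. A perturbator mode has one menu, which lists all its rules, with repetitions if needed. A controller mode has one menu per rule, consisting of four copies of that rule. Modes without rules have no menu.

The *picking game* starts with $a=-1$ and the menu of $q_1$. Each stage proceeds as follows.

1. The perturbator picks $\varepsilon\in[-40,40]$.
2. The controller chooses $u_1\ge0$ such that $\varepsilon+u_1$ lies in some $I_j$. Let $\kappa\to q'$ be the $j$-th rule of the menu. She also announces an *action*, which is a sign $\pm$, a check $h$ of $q'$, or a menu of $q'$.
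3. The perturbator chooses $u_2\in[0,80]$. The controller pays $12(u_1-u_2)$, and we put $a'=\varepsilon+u_1-u_2-o_j$.
4. A sign ends the game with a final payment $\pm(a'-\kappa a)$. A check ends it with a final payment $h(a')$. A menu starts the next stage with the number $a'$.

Infinite plays cost $+\infty$. The *rigid* variant requires $u_1=u_2=0$.

**Lemma 18.** *In both variants, the perturbator can guarantee a cost of at least $0$ if the machine does not halt. If it halts, the controller can guarantee a cost of at most $-\gamma$ for some $\gamma>0$.*

*Proof.* Suppose that the machine does not halt. The perturbator always takes $u_2=0$. Then $|a|,|a'|\le10$, so every final payment is at least $-60$. Once the controller uses some $u_1\ge5$, the total cost is therefore non-negative whatever he picks later.

Until then he follows his winning strategy in the scaling game, whose current number we again call $\hat a$. He picks $\varepsilon=o_j+\kappa\hat a$, where $j$ is an index of the rule to be played. Since $|\kappa\hat a|\le5$ and $u_1<5$, this rule is the one applied, and $a'=\kappa\hat a+u_1$. Let $\bar u_1$ be the controller's choice in the previous stage, or $0$ in the first stage. Any final payment is at least $-u_1-5\bar u_1$, and she has already paid at least $12(u_1+\bar u_1)$.

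Now suppose that the machine halts, and choose $\gamma>0$ with $(5^N+1)\gamma\le\mu$. The controller always takes $u_1=0$, so the amount paid so far is never positive. Put $b=\varepsilon-o_j$. In a final stage, $u_2$ raises the final payment by at most $u_2$ and lowers her other payment by $12u_2$. We may therefore evaluate that stage with $a'=b$.

If $|b-\kappa a|\ge\gamma$, or if the amount paid so far is at most $-\gamma$, she announces the sign that yields $-|b-\kappa a|$. The total cost is then at most $-\gamma$.

Otherwise she follows her winning strategy in the scaling game. She announces the appropriate menu, or the winning check once that play has ended. In this case all earlier values of $u_2$ were below $\gamma$, so each completed stage satisfies
$$|a'-\kappa\hat a|\le5|a-\hat a|+2\gamma.$$
It follows that $|b-\kappa\hat a|\le5^i\gamma$ in stage $i$. The check is reached within $N$ stages, and the total cost is at most $-\mu+5^N\gamma\le-\gamma$. ∎

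In the implementations below, locations store the current menu, the index $j^-$ used in the previous stage, and the current naming of the clocks. In the first stage, cost functions use the constant $-1$ for $a$.

#### B.2 Two clocks and negative prices

We prove (d). Rescale so that $\delta=40$, and put $c=4\rho$ and $\lambda=\rho+40$. A stage starts with $y=0$ and, except for the first stage, with $x=c+\lambda+o_{j^-}+a$. It passes through three controller locations.

- $B_1$ has price $-12\lambda/(c/2-40)$ and one edge, with guard $y=c/2$.
- $B_2$ has price $0$ and one edge, with guard $y=c$.
- $B_3$ has price $12$. For each $j$ and each action, it has an edge with guard $y\in c+\rho+I_j$.

The proposals at $B_1$ and $B_2$ are forced and are at least $\rho$. The perturbation at $B_1$ affects only the cost there, whose maximum is $-12\lambda$. The perturbation at $B_2$ is the pick $\varepsilon$.

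At $B_3$, write the proposal as $\rho+u_1$ and the perturbation as $40-u_2$. The guard then says that $\varepsilon+u_1\in I_j$, and the move costs $12\lambda+12(u_1-u_2)$. After the delay,
$$y=c+\lambda+o_j+a',\qquad x-y=c+\lambda+o_{j^-}+a.$$
The final payments are thus affine in the clocks. Edges for signs and checks lead to targets with these cost functions. Edges for menus reset $x$, exchange the names of the two clocks, and start the next stage.

This automaton implements the picking game. Lemmas 18 and 11 give undecidability.

For the gap between $0$ and $-\infty$, we let the controller repeat the game, an amplification in the spirit of [8]. After applying Lemma 11, redirect every edge into a target so that it resets both clocks and enters a new controller location. This location has price $-K/(c-40)$ and one edge, with guard $y=c$, so its maximal cost is $-K$. It is followed by a controller location of price $0$, which we make initial. There the controller may move to a target of cost $0$, or reset both clocks and play the game again.

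If the machine does not halt, the perturbator makes every completed repetition cost at least $0$, and the optimal cost is $0$. If it halts, the controller can complete any number of repetitions at a cost of at most $-\gamma$ each, and the optimal cost is $-\infty$. ∎

#### B.3 Two clocks without perturbation

We prove (b). Take the stages of Section B.2 without perturbation, with $c=100$, and with $1$ in place of both $\rho$ and $\lambda$. Delete $B_1$. Give $B_2$ to the perturbator, remove its guard, and set $D(B_2)=[c-40,c+40]$. Give $B_3$ the price $0$ and set $D(B_3)=\{1\}$.

The pick is now the delay at $B_2$ minus $c$. The game implements the rigid picking game with zero prices and affine cost functions, so Lemma 18 applies. ∎

#### B.4 Three clocks and non-negative prices

We prove (c). Take $\delta=40$ and $c=2\rho$, and let all prices be $0$. Each stage has one controller location. It is entered just after the pick $\varepsilon$, with
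$$z=0,\qquad y=c+\varepsilon,\qquad x-y=c+o_{j^-}+a,$$
where the last equation is not needed in the first stage. For each $j$ and each action, there is an edge with guard $z=c\ \wedge\ y\in2c+I_j$.

Edges for signs and checks lead to targets without a reset. Their cost functions are the final payments, written using
$$a'=y-z-c-o_j,\qquad a=x-y-c-o_{j^-}.$$
These depend only on clock differences, so the last perturbation has no effect on them.

An edge for a menu resets $x$, and its perturbation is the next pick. The former clocks $x$, $z$, $y$ are then renamed $z$, $y$, $x$ respectively, which restores the three equations. An initial edge with guard $z=c$, and with the same reset and renaming, supplies the first pick.

This automaton implements the rigid picking game. The coefficients of the clocks in each cost function sum to $0$, so Lemma 11 removes the cost functions using non-negative prices only. By Lemma 18, the resulting optimal cost is below $K$ exactly when the machine halts. ∎
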